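# How Many Certainty Levels Does Approximate MAP Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many certainty levels a possibilistic logic theory needs in order to reproduce the MAP inferences of a Markov logic network with error $\epsilon$, when the evidence consists of $d$ random literals. Zero error requires $\Theta(n^d)$ levels in the worst case, where $n$ is the number of variables. We show that for every $\epsilon>0$, a number of levels $K(d,\epsilon)$ that depends on neither the network nor $n$ is enough. This number is $\Theta(1/\epsilon)$ for $d=1$. For $d=2$ it grows faster than every polynomial in $1/\epsilon$, and its finiteness implies Roth's theorem on arithmetic progressions. For long evidence, we give a network with $n$ formulas that needs $2^{\Omega(n)}$ levels even when a small constant error is allowed.

## 1 Introduction

A possibilistic logic theory arranges formulas in levels of increasing certainty, so that it can be read as a list of rules and exceptions. This makes it an attractive way to present the maximum a posteriori (MAP) inferences of a Markov logic network (MLN). Exact translations can be exponentially large, so Kuželka, Davis and Schockaert [2016] proposed to learn an approximate one. They sample defaults whose antecedent is a short conjunction of literals and whose consequent is a literal, label them by MAP inference, and fit a theory to the labels. Their VC bounds show that fewer levels give better generalization guarantees. This leaves open how much accuracy is lost by using few levels in the first place.

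We therefore ask whether the number of levels needed for a given accuracy has to grow with the network. The answer depends on the length of the evidence.

We make three contributions. First, we prove that for evidence of bounded length, every MLN can be approximated by a clausal theory with a bounded number of levels (Theorem 1). Second, we show that this bound is linear in the inverse error for one literal of evidence, but superpolynomial for two (Proposition 1 and Theorem 2). Third, we show that for long evidence the exponential blow-up survives approximation (Theorem 3). The lower bounds are unconditional, and allow arbitrary formulas and auxiliary variables.

## 2 Related work

Coste-Marquis et al. [2004] compared the succinctness of weighted and prioritized propositional languages under exact translations. The closest earlier result is that of Kuželka et al. [2015], who encode MAP inference exactly for evidence of at most $d$ literals. They assign levels according to the penalty of the evidence, which gives $O(n^d)$ levels. The approximations of Kuželka et al. [2016] were evaluated experimentally. We know of no earlier bounds for the approximate problem.

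Theorem 1 is related to the testability of hereditary hypergraph properties [Rödl and Schacht, 2009; Austin and Tao, 2010]. Those results concern testing representability with a given number of levels, and do not say that any number suffices. A closer analogue is that triangle-free graphs have approximate homomorphisms to triangle-free graphs of bounded size. For that problem, Fox and Zhao [2022] obtained lower bounds by combining the graphs of Ruzsa and Szemerédi [1978] with entropy, two ingredients that we also use.

Several other ideas are borrowed. Lemma 2 adapts the density-point proof of the removal lemma by Elek and Szegedy [2012]. Lemma 3 combines least rankings [Pearl, 1990; Booth and Paris, 1998] with the idea that inductions on random structures stop after boundedly many stages [Blass et al., 1985]. Lemma 4 is a version of the multiscale ordering instances of Charikar et al. [2007] and Guruswami et al. [2008]. Theorem 3 uses the cube of Klee and Minty [1972], the local expansion argument of Erdős et al. [1975], and a skew-symmetric form of the signed matrix of Huang [2019].

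## 3 Background

### 3.1 Possibilistic logic

A *world* is a truth assignment to a finite set of variables. A *$d$-term* is a conjunction of $d$ literals on distinct variables. We write $[n]=\{1,\dots,n\}$.

A *ranking* is a real-valued function $r$ on worlds. For satisfiable $\alpha$, let $r(\alpha)=\min_{\omega\models\alpha}r(\omega)$. The ranking *accepts* the default $\alpha\mathrel{|\!\sim}\beta$ if every $r$-minimal model of $\alpha$ satisfies $\beta$. The *marginal* of $r$ on a subset of the variables is obtained by minimizing over the others. It accepts the same defaults over that subset.

A possibilistic logic theory $\Theta$ with $k$ levels is a set of formulas carrying weights $0<\lambda_1<\dots<\lambda_k<1$. We reserve weight 1 for evidence. The ranking of $\Theta$ maps a world to the largest $j$ for which it violates a formula of weight $\lambda_j$, or to 0 if it violates none. The usual inference $(\Theta,\alpha)\vdash_{poss}\beta$ holds exactly when this ranking accepts $\alpha\mathrel{|\!\sim}\beta$. Conversely, any ranking with values in $\{0,\dots,k\}$ is, up to an increasing relabelling, the ranking of a theory with at most $k$ levels. Auxiliary variables cannot save levels, since we can take marginals.

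A propositional MLN is a set of formulas with real weights. Its ranking maps a world to the total weight of the formulas that it violates, and MAP entailment is acceptance by this ranking. Every ranking arises in this way, using one formula per world.

### 3.2 Ultraproducts

Let $X_1,X_2,\dots$ be finite sets of strictly increasing size, and let $\mathbf X$ be their ultraproduct along a non-principal ultrafilter. Each power $\mathbf X^m$ carries a Loeb probability measure, with the following standard properties. The measure of the ultralimit of sets $E_i\subseteq X_i^m$ is the ultralimit of their densities. A measurable map from $\mathbf X^m$ to a finite set agrees almost everywhere with an ultralimit of maps on the $X_i^m$. Coordinate projections and permutations preserve measure.

Fix $s\ge1$, and let $\mathcal J_m$ be the family of non-empty subsets of $[m]$ of size at most $s$. We use the following result of Elek and Szegedy [2012, Theorem 6 and Lemma 3.2 in the arXiv version]; see also [Aroskar and Cummings, 2014, Facts 4 and 5].

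**Fact 1.** *Let $\Lambda:\mathbf X^s\to P$ be measurable, with $P$ finite. There are symmetric measurable maps $\phi_j:\mathbf X^j\to[0,1]$ for $j\in[s]$, and a measurable map $W:[0,1]^{\mathcal J_s}\to P$, such that:*

1. *For every $m\ge s$, the functions $\mathbf x\mapsto\phi_{|J|}(\mathbf x_J)$, $J\in\mathcal J_m$, are independent uniform random variables on $\mathbf X^m$.*
2. *For almost all $\mathbf x\in\mathbf X^s$, we have $\Lambda(\mathbf x)=W\big((\phi_{|J|}(\mathbf x_J))_{J\in\mathcal J_s}\big)$.*

## 4 Approximating MAP Inference with Few Levels

**Definition 1 (Error).** A *$d$-query* is a default $\alpha\mathrel{|\!\sim}\ell$, where $\alpha$ is a $d$-term and $\ell$ is a literal on a variable outside $\alpha$. The *error* of a theory with respect to an MLN is the fraction of $d$-queries accepted by exactly one of them. Let $K(d,\epsilon)$ be the least $k$ such that every MLN on any number $n>d$ of variables admits a theory with at most $k$ levels and error at most $\epsilon$. If there is no such $k$, let $K(d,\epsilon)=\infty$.

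One might try to obtain such a theory by merging worlds of similar penalty. This fails even for $d=1$.

**Example 1.** Give $\neg x_i$ the weight $2^i$, for $i\in[n]$. The resulting ranking $r$ accepts $x_i\mathrel{|\!\sim}\neg x_j$ for all $j\ne i$. If $\psi$ is non-decreasing and takes $k+1$ values, then $\psi(2^i)=\psi(2^{i+1})$ for all but $k$ indices $i$. For these indices, $\psi\circ r$ rejects $x_i\mathrel{|\!\sim}\neg x_j$ whenever $j<i$. For fixed $k$, its error is thus at least $1/8-o(1)$. Yet ranking worlds by their number of true variables, capped at 2, gives error zero.

Two cases can be settled directly. The proofs are in Appendix B.

**Proposition 1.**

(a) *For fixed $d\ge1$, the worst-case number of levels needed for error zero on $n$ variables is $\Theta(n^d)$.*

(b) *For $0<\epsilon<1$, we have $\frac1{8\epsilon}-1\le K(1,\epsilon)\le\frac2\epsilon+2$.*

### 4.1 Evidence of Bounded Length

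Our main result covers arbitrary defaults on few variables, and preserves rejection as well as acceptance.

**Theorem 1.** *For all $s\ge1$ and $\epsilon>0$ there is a $k$ with the following property. For every ranking $r$ on at least $s$ variables, there is a theory $\Theta$ with at most $k$ levels, consisting of clauses of length $s$, such that $\Theta$ and $r$ accept exactly the same defaults over $S$ for all but an $\epsilon$ fraction of the $s$-element sets $S$ of variables.*

*In particular, taking $s=d+1$, the number $K(d,\epsilon)$ is finite.*

The proof uses three lemmas. The first supplies the clauses.

**Lemma 1.** *Let $f$ be a ranking whose values on $s$-terms lie in $\{0,\dots,k\}$. Some theory with at most $k$ levels, consisting of clauses of length $s$, orders the $s$-terms exactly as $f$ does.*

*Proof.* For every $s$-term $\alpha$ with $f(\alpha)>0$, include $\neg\alpha$ with weight $f(\alpha)/(k+1)$. Up to relabelling, the resulting ranking is
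$$f'(\omega)=\max\{f(\alpha):\alpha\text{ is an $s$-term and }\omega\models\alpha\}.$$
We have $f'\le f$ on worlds and $f'(\alpha)\ge f(\alpha)$ on $s$-terms, so the two agree on $s$-terms. ∎

In the rest of this subsection, a *tuple* is a sequence $x=(x_1,\dots,x_s)$ of distinct variables. For $u\in\{0,1\}^s$, let $x^u$ be the term that gives $x_j$ the value $u_j$. The *pattern* $\Lambda_r(x)$ is the total preorder on $\{0,1\}^s$ induced by $u\mapsto r(x^u)$. It determines which defaults over the variables of $x$ are accepted.

A *$q$-coloured set* is a finite set $V$ of at least $s$ variables, with a colour $\chi(J)\in[q]$ for every non-empty $J\subseteq V$ of size at most $s$. The *cell* of a tuple is
$$\operatorname{cell}(x)=\big(\chi(\{x_j:j\in J\})\big)_{J\in\mathcal J_s}\in[q]^{\mathcal J_s}.$$

**Definition 2 (Template).** A *template* is a partial map $\tau$ from $[q]^{\mathcal J_s}$ to patterns. A *solution* on a $q$-coloured set is a ranking $f$ with $\Lambda_f(x)=\tau(\operatorname{cell}(x))$ whenever the right-hand side is defined. The template is *sound* if every $q$-coloured set has a solution.

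We show that sound templates approximate arbitrary rankings, and then that soundness alone bounds the number of levels.

**Lemma 2.** *Let $r_i$ be rankings on variable sets $X_i$ of strictly increasing size, and let $\epsilon>0$. There are a number $q$ and a sound template $\tau$ such that, for infinitely many $i$, some $q$-colouring of $X_i$ satisfies $\tau(\operatorname{cell}(x))=\Lambda_{r_i}(x)$ for at least a $1-\epsilon$ fraction of tuples.*

*Proof.* Let $\Lambda$ be the ultralimit of the maps $\Lambda_{r_i}$, extended arbitrarily to the null set of sequences with repetitions. Take $\phi_j$ and $W$ from Fact 1.

*The template.* Split $[0,1]$ into equal intervals $I_1,\dots,I_q$. Each cell $c$ corresponds to the box $\prod_J I_{c_J}$. Write $c(\xi)$ for the cell whose box contains $\xi$. Choose independent uniform points $z_a\in I_a$. If the entries of $c$ are pairwise distinct, put
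$$z(c)=(z_{c_J})_{J\in\mathcal J_s},\qquad \tau(c)=W(z(c)).$$
Leave $\tau$ undefined on the other cells, which form at most a $4^s/q$ fraction.

Whenever $\tau(c)$ is defined, $z(c)$ is uniform in its box. The expected measure of the set where $\tau(c(\xi))=W(\xi)$ fails is therefore at most
$$4^s/q+\Pr[W(\xi)\ne W(\xi')],$$
where $\xi$ is uniform and $\xi'$ is uniform in the box of $\xi$. By the Lebesgue density theorem, this tends to 0 as $q\to\infty$. By the same theorem, almost surely each $z(c)$ is an interior point of the unit cube and a density point of $W^{-1}(\tau(c))$. Fix $q$ and $z$ with these properties, such that the failure set has measure less than $\epsilon$.

*Soundness.* Let $\chi$ be any $q$-colouring of $[m]$. For $J\in\mathcal J_m$, choose $\xi_J$ independently and uniformly within distance $\rho$ of $z_{\chi(J)}$. If a tuple $x$ has a cell $c$ in the domain of $\tau$, the coordinates indexed by its subsets form a uniform point of a small cube centred at $z(c)$. The probability that $W$ equals $\tau(c)$ at this point tends to 1 as $\rho\to0$.

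There are finitely many tuples, so a set of $\xi\in[0,1]^{\mathcal J_m}$ of positive measure meets all these requirements at once. By Fact 1, there are distinct $\mathbf y_1,\dots,\mathbf y_m\in\mathbf X$ with
$$\Lambda(\mathbf y_{x_1},\dots,\mathbf y_{x_s})=\tau(\operatorname{cell}(x))$$
whenever the right-hand side is defined. These finitely many equations then hold for $m$ distinct variables of some $X_i$. The marginal of $r_i$ on those variables is a solution.

*The colourings.* Colour $\mathbf x\in\mathbf X^j$ by the index of the interval containing $\phi_j(\mathbf x)$. This colouring agrees almost everywhere with an ultralimit of maps $X_i^j\to[q]$. Make these maps symmetric by assigning colour 1 wherever two permutations of the arguments disagree. As $\phi_j$ is symmetric, this changes the ultralimit only on a null set. We obtain $q$-colourings of the $X_i$. By Fact 1, the ultralimit of their fractions of failing tuples equals the measure of the failure set, which is less than $\epsilon$. ∎

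**Lemma 3.** *Let $\tau$ be sound and let $T=2^sq^{2^s-1}$. Every $q$-coloured set has a solution whose values on $s$-terms lie in $\{0,\dots,T-1\}$.*

*Proof.* Solutions can be relabelled to take values in $\mathbb N=\{0,1,\dots\}$. The pointwise minimum of two solutions $f,f'$ gives each term $\alpha$ the value $\min(f(\alpha),f'(\alpha))$. It preserves all equalities and strict inequalities shared by $f$ and $f'$, so it is again a solution. Hence every coloured set $V$ has a pointwise least $\mathbb N$-valued solution $f_V$. We need two properties.

*Monotonicity.* If $V$ embeds in $U$ with colours preserved, then $f_V(\alpha)\le f_U(\alpha)$ for every term $\alpha$ over $V$. Indeed, the marginal of $f_U$ is a solution on $V$.

*No gaps.* The values of $f_V$ on $s$-terms form an initial segment of $\mathbb N$. Suppose that $j$ is missing and a larger value occurs. Subtract 1 from the rank of every world of rank greater than $j$. This map on ranks is non-decreasing and is injective on $\mathbb N\setminus\{j\}$. It therefore preserves all patterns and gives a smaller solution, a contradiction.

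Call $(\operatorname{cell}(x),u)$ the *type* of the pair $(x,u)$. There are $T$ types. For each type $\theta$, let $H(\theta)$ be the maximum of $\min(f_V(x^u),T)$ over all coloured sets $V$ and all pairs of type $\theta$. Fix a coloured set $V_\theta$ and a tuple $x_\theta$ attaining it, and let $v=\max_\theta|V_\theta|$.

Colour a set $U$ of size $m$ uniformly at random. Fix a type $\theta$ and a tuple $x$ of $U$, and condition on $x$ having the cell of $x_\theta$. There are $\lfloor(m-s)/v\rfloor$ candidates, disjoint outside $x$, for extending $x_\theta\mapsto x$ to an embedding of $V_\theta$. They succeed independently, each with probability at least $q^{-2^v}$. Thus the probability that some such $\theta$ and $x$ have no extension is at most
$$Tm^s\big(1-q^{-2^v}\big)^{\lfloor(m-s)/v\rfloor},$$
which tends to 0. The probability that some cell does not occur also tends to 0. Fix $U$ in which all extensions exist and all cells occur.

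By monotonicity and the definition of $H$, every pair $(x,u)$ of type $\theta$ in $U$ satisfies
$$\min(f_U(x^u),T)=H(\theta).$$
The left-hand side thus takes at most $T$ distinct values. If it took the value $T$, the absence of gaps would force it to take all $T+1$ values $0,\dots,T$. Hence $H(\theta)<T$ for every type. By the definition of $H$, we get $f_V(x^u)<T$ in every coloured set $V$. ∎

*Proof of Theorem 1.* Suppose that for every $i$ there is a ranking $r_i$, on a set $X_i$, for which $i$ levels do not suffice. Any ranking on $X_i$ has at most $2^{|X_i|}$ values, so Lemma 1 implies $|X_i|\to\infty$. Pass to a subsequence of strictly increasing sizes and apply Lemma 2. For infinitely many $i$, Lemmas 3 and 1 give a clausal theory with fewer than $T$ levels that has the same pattern as $r_i$ on at least a $1-\epsilon$ fraction of tuples. Agreement of patterns depends only on the set underlying a tuple. For $i\ge T$, this contradicts the choice of $r_i$. ∎

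### 4.2 Dependence on the Error

The proof of Theorem 1 uses the machinery behind removal lemmas. We now show that the connection to additive combinatorics is inherent in the statement. A set of integers is *progression-free* if $a+c=2b$ implies $a=b=c$ for its elements.

**Theorem 2.** *Let $N=16^h$ with $h\ge1$, and let $A\subseteq\{0,\dots,N-1\}$ be progression-free with $|A|=\delta N\ge\sqrt N$. Then*
$$K(2,10^{-10}\delta^2)\ge N^{1/128}-1.$$
*Consequently, for every $d\ge2$ there is a $c>0$ such that, for all sufficiently small $\epsilon$,*
$$K(d,\epsilon)\ge(1/\epsilon)^{c\log(1/\epsilon)}.$$

In particular, the finiteness of $K(2,\epsilon)$ rules out arbitrarily large progression-free sets of fixed positive density. This is the theorem of Roth [1953].

A *random mask* is a number in $\{1,\dots,2^h-1\}$ whose leading 1 is uniform among the $h$ binary positions, and whose lower bits are uniform. We write $\oplus$ for bitwise addition modulo 2. The following lemma is proved in Appendix A.

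**Lemma 4.** *Let $N\ge2^h$ be a power of two and let $G:\{0,\dots,N-1\}\to\{0,\dots,k\}$. Let $i$ be uniform in $\{0,\dots,N-1\}$, let $\mu$ be an independent random mask, and let $j=i\oplus\mu$. Then*
$$\Pr[G(j)<G(i)\mid j<i]\le\frac12+\sqrt{\frac{2\ln(k+1)}h}.$$

*Proof of Theorem 2.* Since $|A|\ge4^h\ge h2^h$, we can discard at most half of $A$ so that $h2^h$ divides $|A|$. Now $|A|\ge\max(2,\delta N/2)$. Assign a mask $\mu(a)$ to each $a\in A$ so that $\mu(a)$ is a random mask when $a$ is uniform.

*The network.* For $\sigma\in\{0,1\}$, take variables $u^\sigma_t$ with $0\le t<2N$ and $v^\sigma_t$ with $0\le t<3N$. Thus $n=10N$. For $0\le i<N$ and $a\in A$, define the *special term*
$$\alpha(\sigma,i,a)=u^\sigma_{i+a}\wedge v^\sigma_{i+2a}.$$
Let $M(\sigma,i)=\{\alpha(\sigma,i,a):a\in A\}$. These terms have pairwise disjoint variables, which form a set $V(\sigma,i)$ of size $2|A|$. No other special term lies within $V(\sigma,i)$. Indeed, $j+c=i+a$ and $j+2c=i+2b$ give $a+c=2b$, hence $a=c$ and $j=i$.

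For $\alpha=\alpha(\sigma,i,a)$, put $j=i\oplus\mu(a)$ and define a world $\omega_\alpha$ as follows. The two variables of $\alpha$ are true. If $j<i$, the variables in $V(1-\sigma,j)$ are also true. All other variables are false.

Besides $\alpha$, this world satisfies only special terms with index smaller than $i$. The worlds $\omega_\alpha$ are therefore distinct. Set $r(\omega_\alpha)=i$, and give all remaining worlds rank $N$. Then $\omega_\alpha$ is the unique $r$-minimal model of $\alpha$.

*Good terms.* Let $f$ have values in $\{0,\dots,k\}$ and error at most $10^{-10}\delta^2$. Put $\eta=1/56$. There are at most $4n^3$ queries, so the number of errors is at most
$$4\cdot10^{-7}\delta^2N^3\le2\eta^3N|A|^2.$$
Call a special term *good* if at most $\eta|A|$ errors have it as antecedent. Every $f$-minimal model of a good term $\alpha$ differs from $\omega_\alpha$ on at most $\eta|A|$ variables. At most $2\eta^2N|A|$ special terms are not good.

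Call an index $j$ *good* if each of $M(0,j)$ and $M(1,j)$ contains at most $\eta|A|$ terms that are not good. At most $2\eta N$ indices are not good.

Let $g(\sigma,i)$ be the least $t\in\mathbb N$ such that at most $2\eta|A|$ terms of $M(\sigma,i)$ have $f$-value greater than $t$. More than $2\eta|A|$ of its terms then have value at least $g(\sigma,i)$.

*Forced inequalities.* Suppose that $\alpha=\alpha(\sigma,i,a)$ is good, and that $j=i\oplus\mu(a)$ is good and smaller than $i$. We claim that
$$g(1-\sigma,j)<f(\alpha).\tag{1}$$
Let $\omega$ be an $f$-minimal model of $\alpha$. It makes at least $(2-\eta)|A|$ variables of $V(1-\sigma,j)$ true, so it satisfies all but at most $\eta|A|$ terms of $M(1-\sigma,j)$. Hence it satisfies a good term $\alpha'\in M(1-\sigma,j)$ with $f(\alpha')\ge g(1-\sigma,j)$.

An $f$-minimal model of $\alpha'$ makes at most $2+\eta|A|<(2-\eta)|A|$ variables of $V(1-\sigma,j)$ true. Thus $\omega$ is a non-minimal model of $\alpha'$, and $f(\alpha')<f(\omega)=f(\alpha)$. This proves (1).

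*Counting levels.* Put $G(i)=\max_\sigma g(\sigma,i)$, and choose $i$ and $a$ uniformly. Then $j=i\oplus\mu(a)$ is uniform and $\Pr[j<i]=1/2$. Except with probability at most $2\eta+2\eta^2+4\eta\le1/8$, the index $j$ is good and, for both $\sigma$, the term $\alpha(\sigma,i,a)$ is good and has value at most $g(\sigma,i)$. If in addition $j<i$, then (1) gives $G(j)<G(i)$. Therefore
$$\Pr[G(j)<G(i)\mid j<i]\ge3/4.$$
Lemma 4 yields $\ln(k+1)\ge h/32$, so $k+1\ge N^{1/128}$.

*The asymptotic bound.* Behrend [1946] constructed progression-free sets of density at least $\exp(-C\sqrt{\log N})$ for an absolute constant $C$. For small $\epsilon$, we can thus have $10^{-10}\delta^2\ge\epsilon$ with $\log N=\Omega(\log^2(1/\epsilon))$. This settles $d=2$.

For $d>2$, take any ranking on $n\ge3$ variables and add $n+d$ variables that it ignores. A fraction at least $c_d>0$ of the $d$-queries consist of an original 2-query whose antecedent is extended by a $(d-2)$-term $\gamma$ on the new variables. If $f$ has error at most $c_d\epsilon$, then for some $\gamma$ the ranking $\omega\mapsto f(\omega\wedge\gamma)$ has error at most $\epsilon$ on the original queries. Hence $K(d,c_d\epsilon)\ge K(2,\epsilon)$. ∎

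### 4.3 Long Evidence

Let $\mathcal M_n$ be the MLN with the $n$ formulas $\neg(x_1\oplus\dots\oplus x_i)$, $i\in[n]$, with respective weights $2^{n-i}$. It has polynomial size, also when written using $\wedge$, $\vee$ and $\neg$.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that the following hold for $d$-queries to $\mathcal M_n$, where $n=d+1\ge2$.*

(a) *Every theory with error at most $\epsilon_0$ has more than $2^{d/16}$ levels. Thus $K(d,\epsilon_0)>2^{d/16}$.*

(b) *Every theory with $k$ levels has error at least $\dfrac12-\dfrac{\lceil\log_2(k+1)\rceil}{2\sqrt n}$.*

By (b), a theory with polynomially many formulas is asymptotically no more accurate than a coin toss.

In this subsection, intervals are intervals of $[n]$, and we fix $c=1/40$ and $\eta=c^3/32$. The next lemma is proved in Appendix A.

**Lemma 5.**

(i) *For $B\subseteq[n]$ and $\gamma>0$, the intervals $I$ with $|B\cap I|>\gamma|I|$ together cover at most $2|B|/\gamma$ points.*

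(ii) *Let $S\subseteq[n]$ and $g:S\to\mathbb R$. Call a pair $l<l'$ in $S$ an inversion if $g(l)<g(l')$. Suppose that every interval $I$ contains at most $\eta|I|^2$ inversions. If $i<j$ and every interval $I$ with endpoint $i$ or $j$ satisfies $|S\cap I|\ge c|I|$, then $g(i)\ge g(j)$.*

*Proof of Theorem 3.* Let $z_i(\omega)$ be the parity of the first $i$ bits of $\omega$. The ranking of $\mathcal M_n$ is $r(\omega)=\sum_i2^{n-i}z_i(\omega)$. Write $\omega^i$ for $\omega$ with bit $i$ flipped. This flips $z_i,\dots,z_n$, so $r(\omega)<r(\omega^i)$ if and only if $z_i(\omega)=0$.

Queries correspond to pairs $(\omega,i)$: the antecedent describes $\omega$ outside $x_i$, and the consequent gives its value on $x_i$. A ranking $f$ accepts this query if and only if $f(\omega)<f(\omega^i)$. Let $f$ have values in $\{0,\dots,k\}$.

(a) Suppose the error is at most $\epsilon_0=\eta/64000$. We say that direction $i$ is:

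- *wrong* at $\omega$ if $f$ does not order $\omega$ and $\omega^i$ strictly as $r$ does;
- *safe* at $\omega$ if every interval $I\ni i$ contains at most $\eta|I|$ directions that are wrong at $\omega^i$;
- *central* at $\omega$ if every interval $I$ with endpoint $i$ contains at least $c|I|$ directions $l$ that are safe at $\omega$ and have $z_l(\omega)=z_i(\omega)$.

Taking $I=\{i\}$ shows that central directions are safe and that safe directions are not wrong. At most a $2\epsilon_0$ fraction of the pairs $(\omega,i)$ are wrong. By Lemma 5(i) and the bijection $(\omega,i)\mapsto(\omega^i,i)$, at most a $4\epsilon_0/\eta$ fraction are unsafe.

If $i$ is not central, some interval $I$ with endpoint $i$ contains either more than $|I|/40$ unsafe directions, or fewer than $|I|/20$ directions with $z_l=z_i$. By Lemma 5(i), the first event has probability at most $320\epsilon_0/\eta=1/200$. The second requires $|I|=w+1$ with $w\ge20$, and fewer than $w/20$ successes among $w$ fair independent trials. By Hoeffding's inequality, its probability is at most $2\sum_{w\ge20}e^{-0.4w}<1/200$. So at least 99% of the pairs are central.

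Put $g_\omega(i)=|f(\omega^i)-f(\omega)|$. If $i<j$ and $z_i(\omega)=z_j(\omega)$, then $r$ is strictly monotone along $\omega,\omega^j,(\omega^j)^i,\omega^i$. If none of the four edges of this square is wrong, it follows that
$$g_\omega(i)>g_\omega(j)+g_{\omega^i}(j).\tag{2}$$

Fix $\omega$ and $b\in\{0,1\}$, and let $S$ be the set of directions $l$ that are safe at $\omega$ and have $z_l(\omega)=b$. By (2), an inversion $l<l'$ of $g_\omega$ on $S$ requires $l'$ to be wrong at $\omega^l$, or $l$ to be wrong at $\omega^{l'}$. By safety, each interval $I$ contains at most $\eta|I|^2$ inversions. Lemma 5(ii) now shows that $g_\omega$ is non-increasing on the central directions with $z_l(\omega)=b$.

There are $(n-1)2^{n-2}$ squares spanned by consecutive directions $i,i+1$. Each non-central pair belongs to at most two of them. Hence in at least half of these squares, both directions are central at all four corners. In such a square, apply (2) at the corner $\omega$ with $z_i=z_{i+1}=0$. Since $g_\omega(i)=g_{\omega^i}(i)$, some $\nu\in\{\omega,\omega^i\}$ satisfies
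$$z_i(\nu)=z_{i+1}(\nu),\qquad g_\nu(i)>2g_\nu(i+1).$$
Averaging over the $2^{n+1}$ choices of $\nu$ and $b=z_i(\nu)$, some choice has at least $d/16$ such indices $i$. Along its central directions with $z_l(\nu)=b$, the function $g_\nu$ is non-increasing, takes values in $[k]$, and more than halves at least $d/16$ times. Therefore $k>2^{d/16}$.

(b) Let $B_i$ be the matrix with entries $B_i(\omega,\omega^i)=(-1)^{z_i(\omega)}$ and zeros elsewhere. Then $B_i^{\mathsf T}=-B_i$ and $B_i^2=-\mathrm{Id}$. For $i<j$, flipping bit $i$ changes $z_j$, while flipping bit $j$ preserves $z_i$. Hence $B_iB_j=-B_jB_i$, and $B=\sum_iB_i$ satisfies $B^{\mathsf T}B=n\,\mathrm{Id}$.

The fraction of correctly answered queries is
$$\frac12+\frac1{n2^n}\sum_{f(\omega)<f(\omega')}B(\omega,\omega').$$
Write the values of $f$ using $\lceil\log_2(k+1)\rceil$ bits, and let $V_p$ be the set of worlds whose value starts with the string $p$. Group the pairs by the longest common prefix $p$ of their values. The group of $p$ contributes
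$$\mathbf 1_{V_{p0}}^{\mathsf T}B\,\mathbf 1_{V_{p1}}\le\sqrt{n|V_{p0}||V_{p1}|}\le\tfrac12\sqrt n\,|V_p|.$$
For each prefix length, the sizes $|V_p|$ sum to $2^n$. Summing over the lengths proves the bound. ∎

## 5 Conclusions

For random evidence of bounded length, allowing any fixed positive error reduces the worst-case number of certainty levels from $\Theta(n^d)$ to a constant. This constant is superpolynomial in $1/\epsilon$ from two literals onwards, and at least exponential in $d$ for small fixed $\epsilon$.

Theorem 1 bounds the number of levels, while the number of clauses can still be of order $n^{d+1}$. Its proof also gives no explicit value for the constant. The true growth rate of $K(d,\epsilon)$ for $d\ge2$ remains open. By Theorem 2, any explicit upper bound on $K(2,\epsilon)$ gives a quantitative form of Roth's theorem.

## A Proofs of Lemmas

*Proof of Lemma 4.* Let $p$ be the position of the leading 1 of $\mu$, and let $w$ be the bits of $i$ above position $p$. The event $j<i$ says that bit $p$ of $i$ is 1, so it is independent of $(p,w)$. Given this event and $(p,w)$, the numbers $j$ and $i$ are independent and uniform in the lower and upper halves of the block with prefix $w$.

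Let $P_0,P_1$ be the distributions of $G$ on these halves, and let $\Delta_{p,w}$ be their total variation distance. Two independent samples from one distribution are strictly increasing with probability at most $1/2$. The conditional probability of $G(j)<G(i)$ is therefore at most $1/2+\Delta_{p,w}$.

Now let $i$ be uniform, without conditioning on $j<i$. Given $w$, the mutual information between $G(i)$ and bit $p$ of $i$ is the average relative entropy of $P_0$ and $P_1$ from $(P_0+P_1)/2$. By Pinsker's inequality, it is at least $\Delta_{p,w}^2/2$. The entropy of $G(i)$ is at most $\ln(k+1)$, so the chain rule gives
$$\sum_p\mathbb E_w\,\Delta_{p,w}^2\le2\ln(k+1).$$
Since $p$ is uniform over $h$ positions, the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Lemma 5.* (i) A minimal subfamily of these intervals with the same union covers each point at most twice. Its total length is at most $\sum_I|B\cap I|/\gamma\le2|B|/\gamma$.

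(ii) The hypotheses imply $i,j\in S$. Call $l\in S$ *high* if $g(l)>g(i)$. We show by induction on $w$ that an interval of length $w$ starting at $i$ has fewer than $cw/2$ high elements. This is clear for $w=1$.

For $w>1$, put $w'=\lceil cw/4\rceil<w$. By induction, the first $w'$ positions contain more than $cw'/2\ge c^2w/8$ elements of $S$ that are not high. Each later high element forms an inversion with all of them. There are thus at most $8\eta w/c^2=cw/4$ later high elements. The first $w'$ positions contain at most $w'-1<cw/4$ high elements, which completes the induction.

Symmetrically, an interval of length $w$ ending at $j$ has fewer than $cw/2$ elements $l\in S$ with $g(l)<g(j)$. Taking $w=j-i+1$, we find $l\in S\cap[i,j]$ with $g(i)\ge g(l)\ge g(j)$. ∎

## B Exact Translation and Single-Literal Evidence

*Proof of Proposition 1(a).* Given $r$, let $f(\omega)$ be the number of $d$-terms $\alpha$ with $r(\alpha)<r(\omega)$. Every $d$-term has the same minimal models under $f$ and $r$. Hence $2^d\binom nd$ levels suffice.

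For the lower bound, put $m=\lfloor n/d\rfloor-1$ and use variables $y_{i,t}$ with $i\in[d]$ and $t\in[m+1]$. For $p\in[m]^d$, let $\omega_p$ make $y_{i,t}$ true exactly when $t\le p_i$, and make any remaining variables false.

List $[m]^d$ in snake order: first the points with $p_1=1$, in the snake order of the other coordinates, then those with $p_1=2$ in reverse order, and so on. This order is lexicographic, with coordinate $i$ increasing or decreasing according to $p_1,\dots,p_{i-1}$. Each step moves one coordinate in its current direction. Rank the worlds $\omega_p$ in this order, below all other worlds.

Let the term $\alpha_p$ contain $y_{i,p_i}$ if coordinate $i$ is increasing at $p$, and $\neg y_{i,p_i+1}$ otherwise. Then $\omega_p$ is the unique minimal model of $\alpha_p$, and the world of the successor $p'$ also satisfies $\alpha_p$. A ranking $f$ with error zero must have the same unique minimal model, so $f(\omega_p)<f(\omega_{p'})$. It therefore takes at least $m^d$ values. ∎

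*Proof of Proposition 1(b).* After changing polarities and adding a constant, we may assume that the all-false world has the minimum rank, which is 0. Let $B_0=\{x:r(x)=0\}$. Group the other variables into buckets of equal $r(x)$, in increasing order. Merge two consecutive buckets other than $B_0$ as long as their union has size at most $\epsilon n$. This leaves buckets $B_0,\dots,B_m$ with $m\le2/\epsilon+1$.

If $r(x)$ has a single value $t$ on $B_j$, let $\Omega_j$ be the set of worlds of rank $t$. For $j=0$, take $t=0$. In the remaining case $|B_j|\le\epsilon n$. We then form $\Omega_j$ by taking, for every $x\in B_j$, the minimal models of $x$ and setting the other variables of $B_j$ to false. Let $f(\omega)$ be the least $j$ with $\omega\in\Omega_j$, or $m+1$ if there is none.

Worlds in $\Omega_j$ make true only variables in $B_0\cup\dots\cup B_j$. Thus the $f$-minimal models of $x\in B_j$ are its models in $\Omega_j$, and those of $\neg x$ are its models in $\Omega_0$. A query can only be answered incorrectly if both its variables lie in one merged bucket. This has probability at most $\epsilon$.

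For the lower bound, give rank $i$ to the world whose true variables are $x_1,\dots,x_i$, and rank $n+1$ to all other worlds. For $i<j$, this ranking accepts both $x_i\mathrel{|\!\sim}\neg x_j$ and $x_j\mathrel{|\!\sim}x_i$. Any $f$ accepting both satisfies
$$f(x_i)<f(x_i\wedge x_j)=f(x_j).$$
If $f$ takes at most $k+1$ values, at least $\frac n2\big(\frac n{k+1}-1\big)$ pairs have $f(x_i)=f(x_j)$, and each causes an error. There are $4n(n-1)$ queries. Letting $n\to\infty$ gives $\epsilon\ge1/(8(k+1))$. ∎

## References

- A. Aroskar and J. Cummings. Limits, regularity and removal for finite structures. arXiv:1412.8084, 2014.
- T. Austin and T. Tao. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms* 36, 2010.
- F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.
- A. Blass, Y. Gurevich and D. Kozen. A zero-one law for logic with a fixed-point operator. *Information and Control* 67, 1985.
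- R. Booth and J. B. Paris. A note on the rational closure of knowledge bases with both positive and negative knowledge. *Journal of Logic, Language and Information* 7, 1998.
- M. Charikar, K. Makarychev and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. *FOCS*, 2007.
- S. Coste-Marquis, J. Lang, P. Liberatore and P. Marquis. Expressive power and succinctness of propositional languages for preference representation. *KR*, 2004.
- G. Elek and B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. *Advances in Mathematics* 231, 2012. arXiv:0810.4062.
- P. Erdős, R. L. Graham and E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications* 1, 1975.
- J. Fox and Y. Zhao. Removal lemmas and approximate homomorphisms. *Combinatorics, Probability and Computing* 31, 2022. arXiv:2104.11626.
- V. Guruswami, R. Manokaran and P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. *FOCS*, 2008.
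- H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Annals of Mathematics* 190, 2019.
- V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.
- O. Kuželka, J. Davis and S. Schockaert. Encoding Markov logic networks in possibilistic logic. *UAI*, 2015. arXiv:1506.01432.
- O. Kuželka, J. Davis and S. Schockaert. Learning possibilistic logic theories from default rules. *IJCAI*, 2016. arXiv:1604.05273.
- J. Pearl. System Z: a natural ordering of defaults with tractable applications to nonmonotonic reasoning. *TARK*, 1990.
- V. Rödl and M. Schacht. Generalizations of the removal lemma. *Combinatorica* 29, 2009.
- K. F. Roth. On certain sets of integers. *Journal of the London Mathematical Society* 28, 1953.
- I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.
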